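# Three Gradients per Prox Are Enough: The Exact Rate of Prox Skipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxSkip minimizes the sum of a smooth strongly convex function with condition number $\kappa$ and a convex regularizer. Its main theorem guarantees accuracy $\varepsilon$ after $\kappa\log\frac1\varepsilon$ gradients and, in expectation, $\sqrt\kappa\log\frac1\varepsilon$ prox evaluations. Under the same assumptions, we give a deterministic method for which the leading terms are $\frac34\sqrt\kappa\log\frac1\varepsilon$ gradients and $\frac14\sqrt\kappa\log\frac1\varepsilon$ prox evaluations. With three gradients per prox it contracts at the rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, which no number of additional gradients can improve. More generally, we determine the exact minimax rate with $K$ gradients per prox, for every $K\ge1$ and every $\kappa>1$.

## 1 Introduction

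Consider the composite problem

$$\min_{x\in\mathbb R^d} f(x)+\psi(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, and $\psi$ is proper, closed and convex. We access $f$ through its gradient and $\psi$ through $\operatorname{prox}_{\gamma\psi}(x)=\arg\min_y\{\gamma\psi(y)+\frac12\|y-x\|^2\}$. Throughout, $x^\star$ is the minimizer, $h^\star=\nabla f(x^\star)$, and

$$\kappa=\frac L\mu,\qquad q=\frac1{\sqrt\kappa},\qquad \nu=1-q^2,\qquad \gamma=\frac1{\sqrt{\mu L}}.$$

### 1.1 Skipping an expensive prox

A prox can cost far more than a gradient. In federated learning, a gradient is a local computation, while a prox is a round of communication.

ProxSkip [1] shifts the gradient by a control variate $h$ and evaluates the prox with probability $p$. The main theorem of the thesis [2] (Chapter 2, Theorem 1) analyzes this method. For stepsize $1/L$ and $p=q$, it shows that $\|x-x^\star\|^2+\gamma^2\|h-h^\star\|^2$ contracts in expectation by $1-1/\kappa$ per gradient.

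### 1.2 What is known beyond this theorem

Condat and Richtárik [3, Theorem 3] sharpened the rate of ProxSkip, and Hu and Huang [4] refined its dependence on $p$. Sadiev, Kovalev and Richtárik [5] reduced the number of gradients per prox to $\tilde{\mathcal O}(\kappa^{1/4})$.

Exact rates are known at two extremes.

- With one gradient per prox, the distance to the solution can contract at the rate $1-q$. This is attained by Prox-ITEM and Prox-TMM of Upadhyaya et al. [6], and it is optimal by Drori and Taylor [7].
- If the prox of $f$ is also available, Peaceman–Rachford splitting has the faster rate $\frac{1-q}{1+q}$ [8]. FedSplit [9] is its federated form. Each iteration solves a subproblem with condition number $\sqrt\kappa$. An accelerated inner solver spends order $\kappa^{1/4}$ gradients on it, up to logarithms.

This leaves the range in between.

> *What is the best possible rate with $K$ gradients per prox, and how large must $K$ be to match unlimited computation on $f$?*

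**Table 1.** Leading coefficient of $\log\frac1\varepsilon$, for large $\kappa$, in the cost of reducing the squared distance by a factor $\varepsilon$.

| Method | Prox evaluations | Gradients |
|---|---|---|
| ProxSkip [1, 2] | $\sqrt\kappa$ (expected) | $\kappa$ |
| ProxSkip, analysis of [3] | $\sqrt\kappa/2$ (expected) | $\kappa/4$ |
| APDA with inexact prox [5] | $\mathcal O(\sqrt\kappa)$ | $\tilde{\mathcal O}(\kappa^{3/4})$ |
| Prox-ITEM, Prox-TMM [6] | $\sqrt\kappa/2$ | $\sqrt\kappa/2$ |
| Peaceman–Rachford [8, 9] | $\sqrt\kappa/4$ | uses the prox of $f$ |
| **TriSkip, $K=2$** | $\sqrt\kappa/(2\sqrt3)$ | $\sqrt\kappa/\sqrt3$ |
| **TriSkip, $K=3$** | $\sqrt\kappa/4$ | $3\sqrt\kappa/4$ |

## 2 Contributions

### 2.1 The exact rate for every $K$

A *round* consists of at most $K$ gradients followed by one prox. We prove that the minimax contraction factor per round is

$$r_1=1-q,\qquad r_2=1+q^2-q\sqrt{3+q^2},\qquad r_K=\frac{1-q}{1+q}\quad(K\ge3).\tag{2}$$

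Thus three gradients per prox give the same rate as any larger number, however large $\kappa$ is, and two do not.

To our knowledge, the upper bounds for $K=2,3$ and the lower bound for $K=2$ are new. The case $K=1$ is due to [6, 7]. The lower bound for $K\ge3$ is a version of the classical quadratic chain [10, 11], and we include its proof for completeness.

### 2.2 TriSkip: a method attaining these rates

The method is specified by a schedule $(1-q)^2\le\sigma_0<\dots<\sigma_K\le(1+q)^2$. For $k=1,\dots,K$, let

$$\alpha_k=\frac{(1-q)\sigma_k-\sigma_{k-1}}{(1-q)\big((1+q)^2-\sigma_k\big)},\qquad \beta_k=\frac{(1+q)\sigma_k-\sigma_{k-1}}{(1+q)\big(\sigma_k-(1-q)^2\big)},$$

with $\alpha_k=0$ if $\sigma_k=(1+q)^2$. Further, let

$$\lambda(\sigma)=\frac{(1-q)^2\big((1+q)^2-\sigma\big)}{4q\sigma},\qquad \eta=1-\frac{\lambda(\sigma_K)}{\lambda(\sigma_0)}.$$

The function $\lambda$ decreases from $1$ to $0$ on $[(1-q)^2,(1+q)^2]$, so $\eta\in(0,1]$.

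**Algorithm 1 (TriSkip).** Set $x=y=x^0$, $h=\nabla f(x^0)$ and $w=x^0-h/L$. In round $t=1,\dots,T$:

1. *Gradient steps.* For $k=1,\dots,K$, compute in order

$$\begin{aligned}
y&\leftarrow x+\frac{\sigma_{k-1}}{\nu\sigma_k}\Big(w+\frac hL-x\Big),\\
e&\leftarrow\gamma\big(\nabla f(y)-h-\mu(y-x)\big),\qquad w\leftarrow y-\frac{\nabla f(y)}L,\\
x&\leftarrow x-\frac{\alpha_k+\beta_k}2\,e,\qquad h\leftarrow h+\frac{\beta_k-\alpha_k}{2\gamma}\,e.
\end{aligned}$$

2. *Prox step.* Compute $\bar x^t=\operatorname{prox}_{\gamma\psi}(x-\gamma h)$ and $\bar h^t=h+(\bar x^t-x)/\gamma$. Then set

$$(x,h)\leftarrow(1-\eta)(x,h)+\eta(\bar x^t,\bar h^t).$$

The first query is $y=x^0$, so initialization costs no extra gradient. For the three-step schedule below, $\eta=1$ and the prox step is that of ProxSkip.

### 2.3 Sources of the ideas

The control variate and the prox step come from [1]. The analysis uses the Peaceman–Rachford variables $x\pm\gamma h$ [8] and the function-value term from the Lyapunov analysis of the triple momentum method and ITEM [12, 13]. The new ingredient is a weight that moves between the two Peaceman–Rachford variables during a round. Each gradient step moves it part of the way, and the prox moves it back.

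The lower bound for $K=2$ adapts the max-type functions of [7] by coupling pairs of coordinates through a constraint.

## 3 Theory

### 3.1 Assumptions

**Assumption 1.** $f$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

**Assumption 2.** $\psi$ is proper, closed and convex.

These are the assumptions of [2]. In the excluded case $\mu=L$, one proximal gradient step solves (1). We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

### 3.2 Admissible schedules

A schedule is *admissible* if

$$\frac{\sigma_{k-1}}{\sigma_k}+\sigma_k+\frac{\nu^2}{\sigma_{k-1}}\le3+q^2,\qquad k=1,\dots,K.\tag{3}$$

We use the following schedules $(\sigma_0,\dots,\sigma_K)$:

$$\begin{aligned}
K=1:&\quad\big((1-q)^2(1+q),\ 1+q\big),\\
K=2:&\quad\big(\nu r_2,\ \nu,\ \nu/r_2\big),\\
K=3:&\quad\big((1-q)^2,\ 1-q,\ (1-q)(1+q)^2,\ (1+q)^2\big).
\end{aligned}\tag{4}$$

Each satisfies $\sigma_0/\sigma_K=r_K^2$. Since $\nu/r_2=1+q^2+q\sqrt{3+q^2}$ lies strictly between $1+q$ and $(1+q)^2$, we have $r_3<r_2<r_1$. It follows that all three schedules are increasing, lie in the required interval, and satisfy $\sigma_K\ge1+q$.

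They are also admissible.

- For $K=1$, the left side of (3) is $(1-q)^2+2(1+q)=3+q^2$.
- For $K=2$, both steps give $r_2+\nu/r_2+\nu=3+q^2$.
- For $K=3$, the first and last steps give $2(1-q)+(1+q)^2=3+q^2$. For the middle step, $(1+q)^2(1-2q+3q^2)=1+4q^3+3q^4\ge1$ implies

$$(1+q)^{-2}+2(1-q)(1+q)^2\le(1-2q+3q^2)+(2+2q-2q^2-2q^3)\le3+q^2.$$

### 3.3 Two technical lemmas

Let $a=x+\gamma h$ and $b=x-\gamma h$, and define $a^\star,b^\star$ likewise from $x^\star,h^\star$. Our Lyapunov function is

$$\Psi_\sigma=\lambda(\sigma)\|a-a^\star\|^2+\big(1-\lambda(\sigma)\big)\|b-b^\star\|^2+E(y),\tag{5}$$

where $y$ is the latest query point and

$$E(y)=\frac\nu\mu\left(D_f(y,x^\star)-\frac\mu2\|y-x^\star\|^2-\frac{\|\nabla f(y)-h^\star-\mu(y-x^\star)\|^2}{2(L-\mu)}\right).$$

Appendix A shows that $E\ge0$. When $\lambda=\frac12$, the first two terms of (5) form the Lyapunov function of ProxSkip.

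Both lemmas use Assumptions 1 and 2 and are proved in Appendix B. A superscript $+$ marks the value after a step.

**Lemma 1 (gradient step).** For an admissible schedule, gradient step $k$ satisfies

$$\sigma_k\Psi^+_{\sigma_k}\le\sigma_{k-1}\Psi_{\sigma_{k-1}}.$$

**Lemma 2 (prox step).** The prox step of round $t$ satisfies $\Psi^+_{\sigma_0}\le\Psi_{\sigma_K}$ and

$$\|\bar x^t-x^\star\|^2+\gamma^2\|\bar h^t-h^\star\|^2\le\|b-b^\star\|^2.$$

### 3.4 Main theorem

Let $\Psi^{(t)}$ be the value of $\Psi_{\sigma_0}$ after $t$ rounds.

**Theorem 1.** Let Assumptions 1 and 2 hold, and run TriSkip with $K\in\{1,2,3\}$ and the schedule (4). For every $T\ge1$,

$$\Psi^{(T)}\le r_K^{2T}\,\Psi^{(0)}$$

and

$$\|\bar x^T-x^\star\|^2+\gamma^2\|\bar h^T-h^\star\|^2\le12\,r_K^{2T}\,\frac{D_f(x^0,x^\star)}\mu.\tag{6}$$

*Proof.* Apply Lemma 1 to the $K$ gradient steps of round $t$. Just before the prox, this gives

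$$\Psi_{\sigma_K}\le\frac{\sigma_0}{\sigma_K}\Psi^{(t-1)}=r_K^2\Psi^{(t-1)}.$$

Lemma 2 then gives $\Psi^{(t)}\le r_K^2\Psi^{(t-1)}$, which proves the first claim.

Since $\lambda(\sigma_K)\le\lambda(1+q)=(1-q)^2/4\le\frac14$, before the last prox we have $\|b-b^\star\|^2\le\frac43r_K^{2T}\Psi^{(0)}$. Finally, by (8) in Appendix A,

$$\Psi^{(0)}\le2\|x^0-x^\star\|^2+2\gamma^2\|\nabla f(x^0)-h^\star\|^2+E(x^0)\le(4+4+1)\frac{D_f(x^0,x^\star)}\mu.$$

The second part of Lemma 2 now yields (6). ∎

### 3.5 How many gradients should one take per prox?

A *$K$-gradient method* is any deterministic algorithm that knows $\mu,L,x^0$ and works in rounds. In each round it makes at most $K$ queries $(f(z),\nabla f(z))$, followed by one query $\operatorname{prox}_{\tau\psi}(z)$. All query points, stepsizes $\tau>0$ and the output may depend arbitrarily on earlier answers.

**Theorem 2.** Let $K,T\ge1$ and $0<\mu<L$. For every $K$-gradient method there is a finite-dimensional instance of (1), with $\psi$ the indicator of an affine subspace, on which the output after $T$ rounds satisfies

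$$\|x^{\rm out}-x^\star\|\ge r_K^T\|x^0-x^\star\|>0.$$

The proof is in Appendix C. For $0<\varepsilon<1$, let $N_K(\varepsilon)$ be the least number of rounds in which some $K$-gradient method guarantees $\|x^{\rm out}-x^\star\|^2\le\varepsilon\|x^0-x^\star\|^2$ on all instances, in all dimensions.

**Corollary 1.** For every $K\ge1$,

$$\frac{\log(1/\varepsilon)}{2\log(1/r_K)}\le N_K(\varepsilon)\le\frac{\log(1/\varepsilon)}{2\log(1/r_K)}+4\sqrt\kappa.\tag{7}$$

*Proof.* The lower bound is Theorem 2. For the upper bound, let $F=f+\psi$. After $n$ iterations, each using one gradient and one prox, FISTA returns $z$ with $F(z)-F(x^\star)\le2L\|x^0-x^\star\|^2/(n+1)^2$ [14, Theorem 10.34]. Take $n=\lfloor\sqrt\kappa\rfloor$. Since $-h^\star\in\partial\psi(x^\star)$,

$$D_f(z,x^\star)\le F(z)-F(x^\star)\le2\mu\|x^0-x^\star\|^2.$$

Start TriSkip at $z$ with $\min\{K,3\}$ gradients per round. By (6), it suffices to run $\lceil\log(24/\varepsilon)/(2\log(1/r_K))\rceil$ rounds. As $\log(1/r_K)\ge q$, the total exceeds the left side of (7) by at most $\sqrt\kappa+\frac{\log24}2\sqrt\kappa+1\le4\sqrt\kappa$. ∎

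**Why three?** The following intuition is not used in the proofs. Write $\sigma_k=1+q^2-2qc_k$ with $c_k=\cos\vartheta_k$ and $\vartheta_k\in[0,\pi]$. To leading order as $q\to0$, condition (3) reads

$$c_{k-1}^2-c_{k-1}c_k+c_k^2\le\tfrac34.$$

Equality holds when $\vartheta_k-\vartheta_{k-1}=\pi/3$, so three steps cover the whole range.

## 4 Application to Federated Learning

Suppose $M$ clients minimize $\bar f=\frac1M\sum_mf_m$, where each $f_m$ satisfies Assumption 1. No similarity between the clients is assumed.

Apply TriSkip to $\sum_mf_m(x_m)$, with $\psi$ the indicator of $x_1=\dots=x_M$. The gradient steps are local. The prox averages the vectors $x_m-\gamma h_m$, so each client sends and receives one vector per round.

**Corollary 2.** If all clients start at $x^0$ and take $K\in\{1,2,3\}$ local steps per round, then the average formed in round $T$ satisfies

$$\|\bar x^T-x^\star\|^2\le12\,r_K^{2T}\,\frac{\bar f(x^0)-\bar f(x^\star)}\mu.$$

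*Proof.* Since $\sum_m\nabla f_m(x^\star)=0$, the Bregman divergence of the lifted function is $M(\bar f(x^0)-\bar f(x^\star))$. Divide (6) by $M$. ∎

The rates remain optimal in this special case. Say that a client *knows* its own gradients and all gradients from earlier rounds. A method started at $0$ is *zero-respecting* if each client queries only points supported on coordinates where some gradient it knows is nonzero. The output obeys the same rule with respect to all computed gradients.

**Theorem 3.** For all $K,T\ge1$ there are two clients satisfying Assumption 1 such that every zero-respecting method, with $T$ rounds and at most $K$ gradients per client per round, has

$$\|x^{\rm out}-x^\star\|\ge r_K^T\|x^\star\|>0.$$

For $K\ge3$ the instance is the one of [11], defined on $\ell_2$; the proof of Theorem 1 is valid there as well.

For large $\kappa$ and high accuracy, a second local step therefore reduces worst-case communication by a factor $\sqrt3$ relative to the best one-gradient method. A third raises the factor to $2$, and further steps do not raise it.

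**Limitations.** The gain in prox evaluations is a constant factor, and Theorem 2 shows that no more is possible. TriSkip uses momentum, exact gradients, full participation and knowledge of $\mu$ and $L$. The lower bounds require the dimension to grow with $T$. The bound for $K=2$ limits the gradients in each round, not their average over rounds.

## References

[1] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

[2] G. Malinovskii. *Theoretical Foundations of Communication-Efficient, Robust, and Practical Distributed and Federated Optimization.* PhD thesis, arXiv:2608.06563, 2026.

[3] L. Condat, P. Richtárik. RandProx: Primal–dual optimization algorithms with randomized proximal updates. ICLR, 2023.

[4] Z. Hu, H. Huang. Tighter analysis for ProxSkip. ICML, 2023.

[5] A. Sadiev, D. Kovalev, P. Richtárik. Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox. NeurIPS, 2022.

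[6] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

[7] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

[8] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automatic Control*, 2017.

[9] R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[11] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[12] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2018.

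[13] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Programming*, 2023.

[14] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[15] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## Appendix A: Basic Facts

A convex $\ell$-smooth function $\varphi$ satisfies [10, Theorem 2.1.5]

$$D_\varphi(y,y')\ge\frac1{2\ell}\|\nabla\varphi(y)-\nabla\varphi(y')\|^2.$$

Together with strong convexity and the definition of $E$, this gives

$$\frac\mu2\|y-x^\star\|^2\le D_f(y,x^\star),\qquad\frac{\|\nabla f(y)-h^\star\|^2}{2L}\le D_f(y,x^\star),\qquad E(y)\le\frac{D_f(y,x^\star)}\mu.\tag{8}$$

From now on, $\ell=\gamma(L-\mu)=\nu/q$. Define

$$u(y)=\gamma\big(\nabla f(y)-h^\star\big)-q(y-x^\star),\qquad v(y)=y-x^\star-\frac{\nabla f(y)-h^\star}L.$$

Since $\gamma\mu=q$ and $\gamma q=1/L$, we have $v(y)+qu(y)=\nu(y-x^\star)$.

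The function $\varphi(y)=\gamma D_f(y,x^\star)-\frac q2\|y-x^\star\|^2$ is convex and $\ell$-smooth. Its gradient is $u$, and $E=\ell\varphi-\frac12\|u\|^2$. Using primes for values at $y'$, we get

$$\begin{aligned}
E(y)-E(y')&\ge\ell\langle u',y-y'\rangle+\tfrac12\|u-u'\|^2-\tfrac12\|u\|^2+\tfrac12\|u'\|^2\\
&=\langle u',\,\ell(y-y')-u+u'\rangle.
\end{aligned}$$

As $\ell(y-x^\star)-u=v/q$, this says

$$q\big(E(y')-E(y)\big)\le\langle u(y'),\,v(y')-v(y)\rangle\qquad\text{for all }y,y'.\tag{9}$$

The functions $E,u,v$ vanish at $x^\star$. Taking $y'=x^\star$ in (9) shows that $E\ge0$.

## Appendix B: Analysis of TriSkip

### B.1 Proof of Lemma 1

Write $\sigma=\sigma_{k-1}$ and $\sigma'=\sigma_k$. Let $y$ and $y'$ be the old and new query points, and let $x,h,w$ be the values before the step.

**STEP 1 (Rescaling).** Set

$$P=\frac{(1+q)^2-\sigma}{4q},\qquad Q=\frac{\sigma-(1-q)^2}{4q},\qquad \delta=\frac{\sigma'-\sigma}{4q},\qquad B=\frac{\sigma'}4.$$

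Define $P',Q'$ likewise from $\sigma'$. Then $P'=P-\delta\ge0$, $Q'=Q+\delta>0$ and $P'+Q'=1$. With $\tilde a=(1-q)(a-a^\star)$ and $\tilde b=(1+q)(b-b^\star)$, definition (5) becomes

$$\sigma\Psi_\sigma=P\|\tilde a\|^2+Q\|\tilde b\|^2+\sigma E(y).$$

**STEP 2 (The query point).** Let

$$\hat u=\gamma(h-h^\star)-q(x-x^\star),\qquad\hat v=x-x^\star-\frac{h-h^\star}L.$$

Then $\tilde a=\hat v+\hat u$, $\tilde b=\hat v-\hat u$ and $u(y')=\hat u+e$. Also, $w+h/L-x=v(y)-\hat v$. The definition of $y'$ therefore gives

$$v(y')-\hat v=\nu(y'-x)-qe=\frac\sigma{\sigma'}\big(v(y)-\hat v\big)-qe.$$

Equivalently, $\sigma'v(y')-\sigma v(y)=4q(\delta\hat v-Be)$.

**STEP 3 (The function-value term).** Add $\sigma$ times (9) for the pair $(y,y')$ to $\sigma'-\sigma$ times (9) for the pair $(x^\star,y')$. Dividing by $q$ and using Step 2,

$$\begin{aligned}
\sigma'E(y')-\sigma E(y)&\le4\langle\hat u+e,\ \delta\hat v-Be\rangle\\
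&=\delta\big(\|\tilde a\|^2-\|\tilde b\|^2\big)+2\big\langle e,(\delta-B)\tilde a+(\delta+B)\tilde b\big\rangle-4B\|e\|^2.
\end{aligned}\tag{10}$$

**STEP 4 (Cancelling the cross term).** The update is $\tilde a^+=\tilde a-A_1e$ and $\tilde b^+=\tilde b-A_2e$, where $A_1=(1-q)\alpha_k$ and $A_2=(1+q)\beta_k$. These coefficients satisfy

$$P'A_1=\delta-B,\qquad Q'A_2=\delta+B.\tag{11}$$

This is their definition, except for the first identity when $P'=0$. In that case $\sigma'=(1+q)^2$, and (3) reads $\sigma/(1+q)^2+\nu^2/\sigma\le2(1-q)$. The AM–GM inequality forces equality, so $\sigma=(1-q)\sigma'$. Hence $\delta=B$, and (11) holds.

By (11),

$$\begin{aligned}
P'\|\tilde a^+\|^2+Q'\|\tilde b^+\|^2={}&P'\|\tilde a\|^2+Q'\|\tilde b\|^2-2\big\langle e,(\delta-B)\tilde a+(\delta+B)\tilde b\big\rangle\\
&+(P'A_1^2+Q'A_2^2)\|e\|^2.
\end{aligned}$$

Adding (10), we obtain

$$\sigma'\Psi^+_{\sigma'}\le\sigma\Psi_\sigma+C\|e\|^2,\qquad C=P'A_1^2+Q'A_2^2-4B.$$

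**STEP 5 (The sign of $C$).** If $P'=0$, then $Q'=1$ and $A_2=2B$. Since $B<1$, we get $C=4B(B-1)<0$.

If $P'>0$, then (11) and $P'+Q'=1$ give

$$P'Q'C=\delta^2+B^2+2\delta B(P'-Q')-4BP'Q'.$$

Substitute $P'-Q'=(1+q^2-\sigma')/(2q)$ and $16q^2P'Q'=2(1+q^2)\sigma'-\sigma'^2-\nu^2$. This yields

$$\begin{aligned}
16q^2P'Q'C={}&(\sigma'-\sigma)^2+q^2\sigma'^2+\sigma'(\sigma'-\sigma)(1+q^2-\sigma')\\
&-\sigma'\big(2(1+q^2)\sigma'-\sigma'^2-\nu^2\big)\\
={}&\sigma\sigma'\Big(\frac\sigma{\sigma'}+\sigma'+\frac{\nu^2}\sigma-3-q^2\Big).
\end{aligned}$$

The last expression is nonpositive by (3). ∎

### B.2 Proof of Lemma 2

The prox is firmly nonexpansive, so $\mathcal R=2\operatorname{prox}_{\gamma\psi}-\mathrm{Id}$ is nonexpansive. Optimality gives $x^\star=\operatorname{prox}_{\gamma\psi}(b^\star)$, and hence $\mathcal R(b^\star)=a^\star$.

By construction, $\bar x^t-\gamma\bar h^t=b$ and $\bar a:=\bar x^t+\gamma\bar h^t=\mathcal R(b)$. Therefore $\|\bar a-a^\star\|\le\|b-b^\star\|$, and

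$$\|\bar x^t-x^\star\|^2+\gamma^2\|\bar h^t-h^\star\|^2=\tfrac12\|\bar a-a^\star\|^2+\tfrac12\|b-b^\star\|^2\le\|b-b^\star\|^2.$$

The step leaves $b$ and $y$ unchanged and sets $a^+=(1-\eta)a+\eta\bar a$. By convexity of the squared norm and the choice of $\eta$,

$$\lambda(\sigma_0)\|a^+-a^\star\|^2\le\lambda(\sigma_K)\|a-a^\star\|^2+\big(\lambda(\sigma_0)-\lambda(\sigma_K)\big)\|b-b^\star\|^2.$$

Add $(1-\lambda(\sigma_0))\|b-b^\star\|^2+E(y)$ to both sides. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 2

After translating and scaling, we may assume $x^0=0$, $\mu=q$ and $L=1/q$. Padding with unused queries, we may also assume that every round has exactly $K$ gradient calls.

Write $r=r_K$, and let $S_i$ be the space of vectors supported on the first $i$ coordinates. Our instances have the form $f=\frac q2\|\cdot\|^2+f_0$, with $f_0$ convex and $\ell$-smooth.

The coordinates are divided into equal blocks $j=0,\dots,T$. A vector has *pattern* $\chi$ if its block $j$ equals $\theta_j\chi$, where

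$$\theta_j=r^j\quad(j<T),\qquad\theta_T=\frac{r^T}{\sqrt{1-r^2}}.$$

Since $\sum_j\theta_j^2=1/(1-r^2)$, the last block of such a vector has exactly $r^T$ times its total norm. In each instance $x^\star$ has a pattern, and the method cannot reach the last block.

**STEP 1 (The instances for $K\le2$).** Use blocks of size $K$, and let $n=KT$. Let $\omega=(q+\sqrt{3+q^2})/3$. Then

$$3\omega^2-2q\omega-1=0,\qquad\omega>q,\qquad r_2=\frac{\omega-q}\omega.$$

Define vectors by the following patterns.

| | $x^\star$ | $h^\star$ | $s=qx^\star-h^\star$ | $W=x^\star-qh^\star$ | $\xi$ |
|---|---|---|---|---|---|
| $K=1$ | $1$ | $0$ | $q$ | $1$ | $1$ |
| $K=2$ | $(1,1)$ | $(-\omega,\omega)$ | $(q+\omega,\ q-\omega)$ | $(1+q\omega,\ 1-q\omega)$ | $(2\omega,\ \omega-q)$ |

In both cases $\xi_i(\xi_i-s_i)\ge0$. Put $Z_i=\xi_iW_i$ for $i\le n$, and $Z_{n+1}=r^{2T}Z_1$. We claim that

$$(\xi_i-s_i)(W_i-q\xi_i)=Z_{i+1},\qquad i=1,\dots,n.\tag{12}$$

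By scaling, it suffices to check the first block. For $K=1$, both sides equal $(1-q)^2$. For $K=2$ and $i=1$, both equal $(\omega-q)(1-q\omega)$. For $K=2$ and $i=2$, the claim is

$$2(\omega-q)(1-2q\omega+q^2)=\frac{2(\omega-q)^2(1+q\omega)}\omega,$$

which reduces to $3\omega^2-2q\omega-1=0$.

For $i\le n$, let $g_i=(s_1,\dots,s_{i-1},\xi_i,0,\dots,0)$, and let $g_{n+1}=s$. Let $c_1=0$ and $c_{i+1}=c_i+\xi_i(\xi_i-s_i)/\ell$. For a probability vector $\pi\in\mathbb R^{n+1}$, write $g_\pi=\sum_i\pi_ig_i$ and $c_\pi=\sum_i\pi_ic_i$. Define

$$f_0(x)=\max_\pi\Big\{-\langle g_\pi,x\rangle-c_\pi-\frac{\|g_\pi\|^2}{2\ell}\Big\}.\tag{13}$$

This is the conjugate, evaluated at $-x$, of the closed $(1/\ell)$-strongly convex function $g\mapsto\|g\|^2/(2\ell)+\min\{c_\pi:g_\pi=g\}$. Hence $f_0$ is convex and $\ell$-smooth, and $\nabla f_0(x)=-g_\pi$ for every maximizer $\pi$.

Let $\psi$ be the indicator of the vectors that are constant on each block. For $K=1$ this means $\psi=0$. The prox of $\psi$ averages within blocks, so it preserves each $S_{Kj}$.

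**STEP 2 (One coordinate per gradient).** Let $x\in S_{i-1}$ with $i\le n$. We show that $\nabla f_0(x)\in S_i$.

Take a maximizer $\pi$ in (13). Move the mass $\zeta=\sum_{j>i}\pi_j$ to index $i$, obtaining $\tilde\pi$. The first $i-1$ coordinates of $g_\pi$ do not change, so neither does the linear term.

Let $\zeta'=\pi_i+\zeta\le1$. Coordinate $i$ changes from $\zeta'\xi_i-\zeta(\xi_i-s_i)$ to $\zeta'\xi_i$, and all later coordinates become zero. Since $\xi_i(\xi_i-s_i)\ge0$ and the $c_j$ are nondecreasing,

$$\frac{\|g_{\tilde\pi}\|^2-\|g_\pi\|^2}{2\ell}\le\frac{\zeta\,\xi_i(\xi_i-s_i)}\ell\le c_\pi-c_{\tilde\pi}.$$

Thus $\tilde\pi$ is also a maximizer, and $\nabla f_0(x)=-g_{\tilde\pi}\in S_i$.

**STEP 3 (The minimizer).** The objective in (13) is concave in $\pi$, and $x^\star+s/\ell=W/\nu$. So the vertex $n+1$ is a maximizer at $x^\star$ provided that, for every $i\le n$,

$$\langle g_i-s,W\rangle+\nu(c_i-c_{n+1})=Z_i-\sum_{l\ge i}s_lW_l-q\sum_{l=i}^n\xi_l(\xi_l-s_l)\ge0.$$

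By (12),

$$Z_l-Z_{l+1}=s_lW_l+q\xi_l(\xi_l-s_l).\tag{14}$$

The quantity to be bounded therefore telescopes to

$$Z_{n+1}-\sum_{l>n}s_lW_l=r^{2T}\Big(Z_1-\frac1{1-r^2}\sum_{l=1}^Ks_lW_l\Big).$$

Summing (14) over the first block gives $(1-r^2)Z_1\ge\sum_{l=1}^Ks_lW_l$, so this quantity is nonnegative.

Hence $\nabla f(x^\star)=qx^\star-s=h^\star$. The point $x^\star$ is feasible, and $h^\star$ is orthogonal to the feasible subspace. So $x^\star$ solves (1).

**STEP 4 (The instance for $K\ge3$).** Use blocks of size two, and let

$$f_0(x)=\frac\ell4\sum_{j=0}^T(x_{2j+1}-x_{2j+2})^2.$$

Let $x^\star$ have pattern $(1,r)$. Since $\frac\ell2(1-r)=1-q=(1+q)r$, the gradient $h^\star=\nabla f(x^\star)$ has pattern $(1,-r)$.

Let $\psi$ be the indicator of the affine subspace defined by three conditions:

- $x_1=1$;
- $x_{2j}=x_{2j+1}$ for $1\le j<T$;
- $(x_{2T},x_{2T+1},x_{2T+2})$ is a multiple of the corresponding triple of $x^\star$.

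The point $x^\star$ is feasible. On each constrained pair, the entries of $h^\star$ sum to zero. On the last triple, the inner product of $h^\star$ and $x^\star$ is $-r^{2T}+\theta_T^2(1-r^2)=0$. So $x^\star$ solves (1).

The gradient preserves each $S_{2j}$. The projection acts separately on the first coordinate, on each pair and on the triple. It therefore maps $S_{2j}$ into $S_{2j+2}$ for $0\le j<T$.

**STEP 5 (Arbitrary deterministic methods).** We use the resisting oracle of [15]. Let $J=(K+1)T$ be the number of calls, and let $\Pi$ be the projection onto the feasible set.

In each instance there are levels $0=n_0\le\dots\le n_J$ such that the map used in call $i$, either $\nabla f_0$ or $\Pi$, sends $S_{n_{i-1}}$ into $S_{n_i}$. For $K\le2$, only gradient calls raise the level, by one. For $K\ge3$, only prox calls raise it, by two. In both cases the coordinates beyond $n_J$ form the last block.

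Let $d_0$ be the dimension of the instance and $d=d_0+J+1$. For $U\in\mathbb R^{d\times d_0}$ with orthonormal columns, define

$$f_U(z)=\frac q2\|z\|^2+f_0(U^\top z),\qquad\psi_U(z)=\psi(U^\top z).$$

This pair satisfies Assumptions 1 and 2 and has minimizer $Ux^\star$. For every $\tau>0$,

$$\nabla f_U(z)=qz+U\nabla f_0(U^\top z),\qquad\operatorname{prox}_{\tau\psi_U}(z)=z+U\big(\Pi(U^\top z)-U^\top z\big).$$

Choose the columns of $U$ while the method runs. When query $z_i$ arrives, fix columns $n_{i-1}+1,\dots,n_i$ orthogonal to $z_1,\dots,z_i$. At the end, fix the remaining columns orthogonal to all queries and to the output. The dimension $d$ permits these choices.

For the resulting $U$, we have $U^\top z_i\in S_{n_{i-1}}$. Answer $i$, including the function value, thus depends only on the first $n_i$ columns. So all answers are consistent with the final instance.

The last block of $U^\top x^{\rm out}$ is zero, and therefore

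$$\|x^{\rm out}-Ux^\star\|\ge\|U^\top x^{\rm out}-x^\star\|\ge r^T\|x^\star\|=r^T\|Ux^\star\|.\qquad∎$$

### C.2 Proof of Theorem 3

We keep the normalization of Appendix C.1.

For $K=1$, give both clients the function $f$ of Step 1. For $K=2$, let $f_1=f$ and $f_2(x)=f(\Sigma x)$, where $\Sigma$ swaps the two coordinates in every block. Then $\Sigma x^\star=x^\star$ and $\nabla f_2(x^\star)=\Sigma h^\star=-h^\star$. In both cases $x^\star$ minimizes $f_1+f_2$.

By Step 2, a client whose known gradients lie in $S_{Kj}$, with $j<T$, stays in $S_{K(j+1)}$ during the next round. After $T$ rounds the output vanishes on the last block, which proves the bound.

For $K\ge3$, let $x=(x_1,x_2,\dots)\in\ell_2$, put $x_0=1$, and define

$$f_m(x)=\frac q2\|x\|^2+\frac\ell4\sum_{\substack{j\ge0\\ j\equiv m\ (\mathrm{mod}\ 2)}}(x_j-x_{j+1})^2,\qquad m=1,2.$$

The terms in each sum involve disjoint coordinates, so Assumption 1 holds. Stationarity of $f_1+f_2$ reads

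$$2qx_j+\frac\ell2(2x_j-x_{j-1}-x_{j+1})=0.$$

Since $r+1/r-2=4q^2/\nu$, the solution is $x_j^\star=r^j$.

Consecutive terms belong to different clients, so each round reveals at most one new coordinate. The output lies in $S_T$, and

$$\|x^{\rm out}-x^\star\|^2\ge\sum_{j>T}r^{2j}=r^{2T}\|x^\star\|^2.\qquad∎$$
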